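\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\veps}{\varepsilon}
\newcommand{\bF}{\overline F}
\newcommand{\bG}{\overline G}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{deny}{Deny's theorem}
\numberwithin{equation}{section}

\title{On the tail equivalence of random coefficient INAR(1) processes and their innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Roitershtein and Zhong showed that if the innovations of a random coefficient INAR(1) process are regularly varying, then the ratio of the stationary tail to the innovation tail has a finite limit. We find all heavy-tailed innovation laws for which such a limit exists, assuming only that the thinning probability is not $\{0,1\}$-valued. In particular, if some moment of the innovations is infinite and the logarithm of the thinning probability is non-lattice, then regular variation is necessary. This necessity extends to branching processes with immigration in a random environment, under a moment condition on the offspring. When the thinning probability is bounded away from one, we also classify the unbounded light-tailed innovations.
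\end{abstract}
{\em MSC2020:} 60J80, 60K37, 62M10, 26A12.\\
{\em Keywords:} INAR models, branching processes, random environment, regular variation, Mercerian theorems.

\section{Introduction}
\label{intro}
This paper is about the stationary distribution of the first-order random coefficient integer-valued autoregressive (RCINAR(1)) process of Zheng, Basawa, and Datta \cite{zbd}. We ask when its tail is asymptotically a constant multiple of the tail of the innovations.

It is convenient to define the process within a larger class. Let $(\xi_n,B_n,Z_n)_{n\in\nn}$ be i.i.d.\ triples. Here $\xi_n$ is a random distribution on $\zz_+=\{0,1,\ldots\}$ with a finite mean $\phi_n$. Given $\xi_n$, the sequence $B_n=(B_{n,k})_{k\in\nn}$ is i.i.d.\ with law $\xi_n$. The variable $Z_n$ takes values in $\zz_+$ and may depend on $(\xi_n,B_n)$. Set $X_0=0$ and
\begin{equation}
\label{version}
X_n=\Theta_n(X_{n-1})+Z_n,\qquad\text{where}\quad \Theta_n(x)=\sum_{k=1}^x B_{n,k}.
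\end{equation}
This is a branching process with immigration in a random environment. The {\em RCINAR(1) process} is the case where $\xi_n$ is the Bernoulli law with parameter $\phi_n\in[0,1]$ and $Z_n$ is independent of $(\xi_n,B_n)$. Then $\Theta_n(x)$ is the binomial thinning $\phi_n\circ x$. We omit the index $n$ for a generic copy of the coefficients.

The sequence $X_n$ is stochastically non-decreasing, so it converges in law to some $X_\infty\leq\infty$. If $X_\infty$ is a.s.\ finite, then it is stationary: $X_\infty=_D\Theta(X_\infty)+Z$, with $X_\infty$ independent of the coefficients. For unbounded $Z$, put
\[
\bF(t)=P(Z>t),\qquad \bG(t)=P(X_\infty>t),\qquad R(t)=\bG(t)/\bF(t).
\]
The main theorem of Roitershtein and Zhong \cite{rz} says that for an RCINAR(1) process with $P(\phi=1)<1$ and with $\bF$ regularly varying of index $-\alpha<0$,
\begin{equation}
\label{rz}
\lim_{t\to\infty}R(t)=\bigl(1-E[\phi^\alpha]\bigr)^{-1}.
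\end{equation}
It is the counterpart of the theorem of Grincevi\v{c}ius \cite{grin} and Grey \cite{grey} for the AR(1) recursion
\begin{equation}
\label{ar1}
Y_n=\phi_nY_{n-1}+Z_n.
\end{equation}

Later work widened the model and the class of tails. In a constant environment, Basrak, Kulik, and Palmowski \cite{bkp} treated general offspring laws, and Foss and Miyazawa \cite{fm} treated a class of long and dominatedly varying tails. For \eqref{ar1}, Tang and Yuan \cite{ty} treated a class of subexponential innovations. The closest result to ours is due to Kevei \cite{kevei}. For \eqref{version}, with $Z_n$ and $B_n$ independent given the environment, he assumes that $E[\phi^\alpha]<1$ and that the offspring has a moment of order greater than $\max\{1,\alpha\}$. He proves that regular variation with index $-\alpha<0$ of either $\bF$ or $\bG$ implies \eqref{rz}. Each of these results starts from a regularity hypothesis on one of the tails. The same is true of the inverse problems studied in \cite{jmrs}.

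Here we make no such hypothesis and determine when $R$ has a finite limit. Theorem~\ref{main} does this for RCINAR(1) processes with $P(0<\phi<1)>0$ and arbitrary heavy-tailed innovations. The answer has three cases, and only in one of them is it regular variation. Theorem~\ref{light} covers unbounded light-tailed innovations when $\phi$ is bounded away from one. Theorem~\ref{branching} concerns the general model \eqref{version}, when $Z$ has an infinite moment and the offspring satisfies a moment condition. It shows that regular variation is necessary if $\log\phi$ is non-lattice. It also weakens the offspring condition in the direct half of Kevei's theorem when $\alpha<1$.

Statements that deduce regular variation from the convergence of a ratio are called Mercerian. The model for ours is the theorem of Drasin and Shea \cite{ds} and Jordan \cite{jordan} on Mellin convolutions; see \cite[Chapter~5]{bgt}. From it we borrow the strategy of rescaling at P\'olya peaks and solving a limiting integral equation. That theorem does not apply directly, since $\bG$ is not a Mellin convolution of $\bF$, and the error of such an approximation need not be small compared with an irregular $\bF$. We therefore measure all errors against an envelope of $\bF$, and show afterwards that the envelope is comparable to $\bF$. We also use Grey's device of a dominating variable \cite{grey}, and the replacement of $\Theta(x)$ by $\phi x$ as in \cite{rz,fm,kevei}. When all moments are finite, our argument is in the spirit of the lower limit theorems for convolution tails of Rudin \cite{rudin} and of Foss and Korshunov \cite{fk}.

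We end with a word on motivation. In applications the counts $X_n$ are observed and the innovations are not, so a relation like \eqref{rz} is what allows one to infer the tail of $Z$. One might hope that proportionality of the two tails is a more robust property than regular variation. For non-lattice thinning and innovations with an infinite moment, our results show that it is not.

\section{Statement of results}
\label{results}
We first fix the assumptions, then state the results for RCINAR(1) processes, and then those for general offspring laws. The theorems are proved in Section~\ref{proofs}. Two auxiliary propositions are proved in the Appendix.

\paragraph{Assumptions on the random coefficients.}
Define
\[
\alpha=\sup\{s\geq0:E[Z^s]<\infty\}\in[0,\infty],\qquad \psi(s)=E[\phi^s;\,\phi>0].
\]
We call $\alpha$ the {\em moment index} of $Z$. If $\bF$ is regularly varying, then its index is $-\alpha$. For RCINAR(1) processes we put $\psi(\infty)=\rho:=P(\phi=1)$. Let
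\[
c_\alpha=\bigl(1-\psi(\alpha)\bigr)^{-1}\ \text{ if }\psi(\alpha)<1,\qquad c_\alpha=\infty\ \text{ otherwise}.
\]
We say that $Z$ is {\em heavy-tailed} if $E[e^{sZ}]=\infty$ for all $s>0$, and {\em light-tailed} otherwise. It is {\em long-tailed} if $P(Z=n)=o(\bF(n))$, and {\em dominatedly varying} if $\bF(t/2)=O(\bF(t))$.

Let $M\geq0$ be a random variable with $P(M\notin\{0,1\})>0$. Denote by $\Gamma_M$ the smallest closed multiplicative subgroup of $(0,\infty)$ such that $M\in\Gamma_M\cup\{0\}$ a.s. If $\Gamma_M=(0,\infty)$, we call $M$ {\em non-lattice}. Otherwise $\Gamma_M=\{a^j:j\in\zz\}$ for a unique $a\in(0,1)$, and we call $M$ {\em lattice with base $a$}.

\begin{assume}
\label{inar}
The process is RCINAR(1), $Z$ is unbounded, and $P(0<\phi<1)>0$.
\end{assume}
The last condition excludes only $\phi\in\{0,1\}$. In that case no thinning takes place and $X_\infty$ is a geometric sum, for which see \cite{fkz}. For the general model we use the following.
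\begin{assume}
\label{general}
We have $\alpha<\infty$, and there is $\gamma>\alpha$ such that either $\gamma\leq1$ and $E[\phi^\gamma]<\infty$, or $\gamma>1$ and $E[B_{1,1}^\gamma]<\infty$.
\end{assume}
Every RCINAR(1) process with $\alpha<\infty$ satisfies Assumption~\ref{general}.

\paragraph{Heavy-tailed innovations.}
Our main result is the following. Here and below, the variable being thinned is independent of the thinning.
\begin{theorem}
\label{main}
Let Assumption~\ref{inar} hold and let $Z$ be heavy-tailed. Then
\begin{equation}
\label{between}
\liminf_{t\to\infty}R(t)\leq c_\alpha\leq\limsup_{t\to\infty}R(t).
\end{equation}
Moreover, $R$ has a finite limit if and only if $\psi(\alpha)<1$ and one of the following holds:
\begin{itemize}
\item[(i)] $\alpha<\infty$, $\phi$ is non-lattice, and $\bF$ is regularly varying;
\item[(ii)] $\alpha<\infty$, $\phi$ is lattice with base $a$, and $P(a\circ Z>t)\sim a^\alpha\bF(t)$;
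\item[(iii)] $\alpha=\infty$ and $P(\phi_2\circ Z_1+Z_2>t)\sim(1+\rho)\bF(t)$.
\end{itemize}
\end{theorem}
By \eqref{between}, the limit can only be $c_\alpha$. The condition $\psi(\alpha)<1$ is automatic if $\alpha>0$. If $\alpha=0$, it means that $P(\phi=0)>0$.

Case (ii) includes the classical INAR(1) process, where $\phi\equiv a$. To illustrate it, note that by the law of large numbers, for $b\in(0,1)$ and $1<r<1/b$,
\begin{equation}
\label{lln}
(1-o(1))\bF(rt/b)\leq P(b\circ Z>t)\leq\bF\bigl(t/(rb)\bigr)+o(\bF(t)).
\end{equation}
Hence the tail $\bF(t)\sim t^{-\alpha}\bigl(1+\veps\sin(2\pi\log_at)\bigr)$, with $\alpha>0$ and small $\veps>0$, satisfies the relation in (ii). For this tail, $R$ converges for every lattice $\phi$ with base $a$, and for no non-lattice $\phi$. Thinning cannot be replaced by multiplication in (ii). Indeed, the law $P(Z=2^k)=2^{-k}$, $k\in\nn$, has $\bF(2t)=\bF(t)/2$ for $t\geq1$. But it is not long-tailed, and we will see that (ii) forces a long tail.

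Case (iii) contains every subexponential $Z$ with $\bF(rt)=o(\bF(t))$ for all $r>1$, such as the integer part of a lognormal or heavy-tailed Weibull variable. For these, \eqref{lln} gives $P(\phi\circ Z>t)/\bF(t)\to\rho$, and (iii) follows from the convolution properties of subexponential laws \cite[Chapter~3]{fkz}.

Cases (ii) and (iii) use the following fact, which says that for long tails the question is decided by $X_2=\phi_2\circ Z_1+Z_2$.
\begin{proposition}
\label{two}
Let Assumption~\ref{inar} hold, let $Z$ be long-tailed, and let $\lambda\in[0,1)$. Then $R(t)\to(1-\lambda)^{-1}$ if and only if $P(X_2>t)\sim(1+\lambda)\bF(t)$.
\end{proposition}

\paragraph{Light-tailed innovations.}
For light tails the limit has a different form.
\begin{theorem}
\label{light}
Let Assumption~\ref{inar} hold, let $Z$ be light-tailed, and suppose that $\phi\leq\bar\phi$ a.s.\ for a constant $\bar\phi<1$. Then $R$ has a finite limit if and only if $\bF(n)/\bF(n+1)\to z$ for some $z\in(1,\infty)$. In this case the limit is $E[z^{\phi\circ X_\infty}]$.
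\end{theorem}
The sufficiency is a routine Breiman-type argument, and such tails are familiar in thinning models; see \cite{hs}. The point of the theorem is the necessity. Theorems~\ref{main} and~\ref{light} together classify all unbounded innovations under Assumption~\ref{inar} when $\phi$ is bounded away from one. We do not settle the light-tailed case when $\phi$ is not bounded away from one.

\paragraph{General offspring distributions.}
Case (i) does not depend on the Bernoulli structure.
\begin{theorem}
\label{branching}
Let Assumption~\ref{general} hold for the process \eqref{version}.
\begin{itemize}
\item[(a)] The inequalities \eqref{between} hold.
\item[(b)] If $\psi(\alpha)<1$ and $\bF$ is regularly varying, then $R(t)\to c_\alpha$.
\item[(c)] If $\phi$ is non-lattice and $R$ has a finite limit, then $\psi(\alpha)<1$ and $\bF$ is regularly varying.
\end{itemize}
\end{theorem}
Part (b) contains \eqref{rz} and the direct half of the theorem in \cite{kevei}. For $\alpha<1$ it restricts only the conditional mean of the offspring.

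Parts (a) and (b) rest on an estimate that needs no regularity of $\bF$. Call a pair $(\delta,\beta)$ {\em admissible} if $\alpha<\beta<\gamma$ and either $0<\delta<\alpha$ or $\delta=\alpha=0$. For such a pair, let
\begin{equation}
\label{envelope}
w(x)=\max\{x^\delta,x^\beta\}\quad(x>0),\qquad w(0)=0,\qquad H(t)=\sup_{s>0}\frac{\bF(s)}{w(t/s)}.
\end{equation}
Thus $H$ is the least majorant of $\bF$ that obeys Potter's bounds with exponents $\delta,\beta$ and constant one. We use the convention $f(t/0)=0$ for every function $f$. Put $\Pi_0=1$, $\Pi_k=\phi_1\cdots\phi_k$, and
\[
K(t)=\sum_{k=0}^\infty E\bigl[\bF(t/\Pi_k)\bigr].
\]
\begin{proposition}
\label{approx}
Let Assumption~\ref{general} hold, and let $(\delta,\beta)$ be an admissible pair with $\theta:=E[w(\phi)]<1$. Then $X_\infty$ is a.s.\ finite and, for every $r>1$,
\[
K(rt)-o(H(t))\leq\bG(t)\leq K(t/r)+o(H(t)).
\]
\end{proposition}
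By dominated convergence, $\theta\to\psi(\alpha)$ as $\delta,\beta\to\alpha$. So such pairs exist whenever $\psi(\alpha)<1$.

\begin{remark}
\label{rem}
The proofs of Theorem~\ref{branching} and Proposition~\ref{approx} use only the following properties of $\Theta$. It is non-decreasing, $\Theta(0)=0$, $\Theta(x)/x\to\phi$ a.s., $\Theta\equiv0$ on $\{\phi=0\}$, and $E[\Theta(x)^\gamma]\leq Cx^\gamma$. Both results therefore hold for \eqref{ar1} with non-negative real coefficients, provided that $\alpha<\infty$ and $E[\phi^\gamma]<\infty$ for some $\gamma>\alpha$. For such coefficients and non-lattice $\phi$, regular variation is thus necessary in the Grincevi\v{c}ius--Grey theorem as well.
\end{remark}

\section{Proof of the main results}
\label{proofs}
We prove Theorem~\ref{branching} first, because the other two theorems use its lemmas. The letter $C$ denotes finite constants that may change from line to line.

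\subsection{Proof of Theorem~\ref{branching}}
We begin with the properties of the envelope. The points $s_n$ below play the role of P\'olya peaks.
\begin{lemma}
\label{peaks}
Let $Z\geq0$ be a real random variable with $\alpha<\infty$, and let $(\delta,\beta)$ be admissible.
\begin{itemize}
\item[(a)] The function $H$ is finite and non-increasing, $\bF\leq H$, $H(t)\to0$, $t^\beta H(t)\to\infty$, and
\begin{equation}
\label{potter}
H(t/x)\leq w(x)H(t),\qquad t,x>0.
\end{equation}
\item[(b)] Let $r>1$ and $t_n\to\infty$. If $\bF(s_n)/w(t_n/s_n)\geq H(t_n)/r$, then $s_n\to\infty$ and $H(s_n)\leq r\bF(s_n)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Taking $s=t$ gives $\bF\leq H$. Since $w(xy)\leq w(x)w(y)$, we obtain \eqref{potter}, and hence monotonicity. The function $s^\delta\bF(s)$ is bounded, so $H(t)\leq Ct^{-\delta}$. If $\delta=0$, we also have $H(t)\leq\max\{(u/t)^\beta,\bF(u)\}$ for every $u>0$. In both cases $H(t)\to0$. Finally, $t^\beta H(t)\geq\sup_{s\leq t}s^\beta\bF(s)\to\infty$, because $\beta>\alpha$.

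(b) We have $s_n^\beta\geq t_n^\beta\bF(s_n)/w(t_n/s_n)\geq t_n^\beta H(t_n)/r\to\infty$. By \eqref{potter}, $H(s_n)\leq w(t_n/s_n)H(t_n)\leq r\bF(s_n)$.
\end{proof}

Next we describe one step of the recursion.
\begin{lemma}
\label{step}
Let Assumption~\ref{general} hold and let $(\delta,\beta)$ be admissible. Let $V$ take values in $\zz_+$, be independent of $(\xi,B,Z)$, and satisfy $P(V>t)=O(H(t))$. Then, for every $r>1$,
\begin{align}
P(\Theta(V)>t)&\leq P(\phi V>t/r)+o(H(t)),\label{step0}\\
P(\Theta(V)+Z>t)&\leq\bF(t/r)+P(\phi V>t/r)+o(H(t)),\label{step1}\\
P(\Theta(V)+Z>t)&\geq\bF(rt)+P(\phi V>rt)-o(H(t)).\label{step2}
\end{align}
\end{lemma}
\begin{proof}
We have $E[\phi^\gamma]<\infty$ and $E[\Theta(x)^\gamma]\leq Cx^\gamma$. This follows from the conditional Jensen inequality if $\gamma\leq1$, and from the inequalities of Jensen and Minkowski if $\gamma>1$. Since $H$ is positive and non-increasing, $P(V>s)\leq CH(s)$ for all $s>0$. By \eqref{potter},
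\begin{equation}
\label{trunc}
E[V^\gamma;V\leq u]\leq C\int_0^us^{\gamma-1}(u/s)^\beta H(u)\,ds\leq Cu^\gamma H(u).
\end{equation}
Fix $\veps,\eta\in(0,1)$ and consider the event
\[
D_t=\bigl\{|\Theta(V)-\phi V|>\veps(t+\phi V)\bigr\}\cup\bigl\{\min\{\phi V,Z\}>\veps t\bigr\}.
\]
On $D_t$ we have $\max\{\Theta(V),\phi V\}>\veps t$. Markov's inequality and \eqref{trunc} therefore give
\[
P(D_t,V\leq\eta t)\leq C\veps^{-\gamma}\eta^\gamma H(\eta t)\leq C\veps^{-\gamma}\eta^{\gamma-\beta}H(t),
\]
with $C$ independent of $\eta$. On the other hand, by independence,
\[
P(D_t,V>\eta t)\leq P(V>\eta t)\Bigl(\bF(\veps t)+\sup_{x>\eta t}P\bigl(|\Theta(x)-\phi x|>\veps\phi x\bigr)\Bigr).
\]
The supremum tends to zero, by the law of large numbers given $\xi$ and because $\Theta\equiv0$ on $\{\phi=0\}$. So the last bound is $o(H(t))$. Letting $\eta\to0$ shows that $P(D_t)=o(H(t))$.

Let $U=\max\{\phi V,Z\}$. Outside $D_t$ we have $\Theta(V)\leq(1+\veps)\phi V+\veps t$ and
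\[
(1-\veps)U-\veps t\leq\Theta(V)+Z\leq(1+\veps)U+2\veps t.
\]
Also, $P(U>u)$ differs from $\bF(u)+P(\phi V>u)$ by at most $P(D_t)$ when $u\geq\veps t$. The three claims follow once $\veps$ is so small that $(1-\veps)r-\veps>1$ and $(1+\veps)/r+2\veps<1$.
\end{proof}
The proof of Proposition~\ref{approx} in the Appendix uses only these two lemmas.

\begin{proof}[Proof of part (a)]
For the first inequality in \eqref{between} we may assume that $\psi(\alpha)<1$. Take an admissible pair with $\theta<1$, and $r>1$. Since $E[w(\Pi_k)]\leq\theta^k$, \eqref{potter} gives $K(t/r)\leq r^\beta H(t)/(1-\theta)$. Applying Proposition~\ref{approx} at the points $s_n$ of Lemma~\ref{peaks}(b), we get $\liminf R\leq r^{\beta+1}/(1-\theta)$. Now let $r\to1$ and $\delta,\beta\to\alpha$.

For the second inequality, suppose that $\limsup R<c<\infty$. Then $X_\infty$ is finite, and it suffices to show that $\psi(\alpha)\leq1-1/c$. Fix $r>1$ and $t_0$ such that $\bG\leq c\bF$ on $[t_0,\infty)$. Let
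\[
A=\bigl\{0<\phi\leq\sqrt{t_0},\ Z\leq t_0,\ \Theta(x)\geq\phi x/r\text{ for all }x\geq\sqrt{t_0}\bigr\}.
\]
As $t_0\to\infty$, this event increases to $\{\phi>0\}$ up to a null set. For $t\geq t_0$, on $A\cap\{\phi X_\infty>rt\}$ we have $Z\leq t<\Theta(X_\infty)$. By stationarity, $\bG(t)\geq\bF(t)+E[\bG(rt/\phi);A]$, and so
\begin{equation}
\label{super}
(1-1/c)\bG(t)\geq E\bigl[\bG(rt/\phi);A\bigr],\qquad t\geq t_0.
\end{equation}
For $\veps>0$ let $v(x)=\min\{x^{\alpha-\veps},x^{\alpha+\veps}\}$ and $I(T)=\int_0^\infty\bG(t)v(t/T)\,dt/t$. Since $\bF\leq\bG=O(\bF)$, the definition of $\alpha$ shows that $I(T)<\infty$ and $T^{\alpha+\veps}I(T)\to\infty$. Multiply \eqref{super} by $v(t/T)/t$ and integrate. The omitted range $t<t_0$ contributes $O(T^{-\alpha-\veps})$. Using $v(xy)\geq v(x)v(y)$, we obtain
\[
(1-1/c)I(T)+O(T^{-\alpha-\veps})\geq E[v(\phi/r);A]\,I(T).
\]
Thus $1-1/c\geq E[v(\phi/r);A]$. It remains to let $\veps\to0$, $t_0\to\infty$, and $r\to1$.
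\end{proof}

\begin{proof}[Proof of part (b)]
Take an admissible pair with $\theta<1$. Potter's bounds \cite[Theorem~1.5.6]{bgt}, together with monotonicity if $\delta=0$, give $\bF(s)\leq2w(t/s)\bF(t)$ for $s,t\geq s_0$. For $s<s_0$ we have $1/w(t/s)\leq(s_0/t)^\beta=o(\bF(t))$. Hence $H=O(\bF)$. By \eqref{potter} and dominated convergence,
\[
K(xt)/\bF(t)\to x^{-\alpha}\sum_{k\geq0}\psi(\alpha)^k=x^{-\alpha}c_\alpha,\qquad x>0.
\]
Apply Proposition~\ref{approx} and let $r\to1$.
\end{proof}

For part (c) we need the following classical result, written multiplicatively; see \cite{deny} and \cite[Chapter~8]{rl}.
\begin{deny}
Let $M\geq0$ satisfy $P(M\notin\{0,1\})>0$, and let $\lambda>0$. Let $g\geq0$ be locally integrable on $(0,\infty)$, and suppose that
\begin{equation}
\label{icfe}
\lambda g(x)=E[g(x/M)]\qquad\text{for a.e. }x>0.
\end{equation}
Then $g(x)=\sum_s\omega_s(x)x^{-s}$ a.e., where $s$ runs over the (at most two) real roots of $E[M^s;M>0]=\lambda$. Here $\omega_s\geq0$, and $\omega_s(bx)=\omega_s(x)$ a.e.\ for every $b\in\Gamma_M$.
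\end{deny}

Fix an admissible pair. A non-increasing right-continuous function $g$ on $(0,\infty)$ is a {\em profile}, generated by $t_n\to\infty$, if $\bF(t_nx)/H(t_n)\to g(x)$ at its continuity points. By \eqref{potter} and Helly's theorem, every sequence $t_n\to\infty$ has a subsequence that generates a profile, and $g(x)\leq w(1/x)$. If $M\geq0$ and $E[w(M)]<\infty$, then monotonicity, \eqref{potter}, and Fatou's lemma give, for $x>0$ and $r>1$,
\begin{equation}
\label{fatou}
\begin{split}
E[g(rx/M)]&\leq\liminf_{n\to\infty}\frac{E[\bF(t_nx/M)]}{H(t_n)}\\
&\leq\limsup_{n\to\infty}\frac{E[\bF(t_nx/M)]}{H(t_n)}\leq E\bigl[g\bigl(x/(rM)\bigr)\bigr].
\end{split}
\end{equation}
The next lemma is our version of the Drasin--Shea theorem.
\begin{lemma}
\label{mercer}
Let $Z\geq0$ be a real random variable with $\alpha<\infty$, and let $\lambda\geq0$. Let $M\geq0$ satisfy $P(M\notin\{0,1\})>0$ and $E[M^\gamma]<\infty$, where $\gamma>\alpha$. Suppose that, for every admissible pair, every profile satisfies \eqref{icfe}. Then there is an admissible pair for which $H=O(\bF)$ and every profile is positive and satisfies
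\begin{equation}
\label{homog}
g(bx)=b^{-\alpha}g(x),\qquad x>0,\ b\in\Gamma_M.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{peaks}(b), each admissible pair has a profile with $g\geq1/2$ on $(0,1)$. Hence $\lambda>0$, and Deny's theorem applies to all profiles. Suppose that a term $\omega_s$ of a profile is not a.e.\ zero, and fix $b\in\Gamma_M\setminus\{1\}$. Then $\omega_s(x)(b^jx)^{-s}\leq w(b^{-j}/x)$ for a.e.\ $x$ and all $j\in\zz$. Letting $j\to\pm\infty$ gives $\delta\leq s\leq\beta$.

Thus every admissible interval $[\delta,\beta]$ contains a root. There are at most two roots, so $\alpha$ is one of them. We fix an admissible pair for which $\alpha$ is the only root in $[\delta,\beta]$. Every profile then satisfies \eqref{homog} a.e., and hence everywhere by right-continuity. By \eqref{homog} and monotonicity, a non-zero profile satisfies
\begin{equation}
\label{lower}
\inf_{x>0}x^\alpha g(x)>0.
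\end{equation}

To prove that $H=O(\bF)$, we show that every sequence $t_n\to\infty$ has a subsequence along which $\bF(t_n)/H(t_n)$ is bounded away from zero. Choose $s_n$ as in Lemma~\ref{peaks}(b) with $r=2$, and put $y_n=t_n/s_n$. If $\delta=0$, the supremum in \eqref{envelope} can be restricted to $s\leq t$, so we take $y_n\geq1$. Passing to a subsequence, assume that $y_n\to y\in[0,\infty]$ and that $s_n$ generates a profile $g$. Then $g\geq1/2$ on $(0,1)$, so \eqref{lower} holds. By the definition of $H(t_n)$ and the choice of $s_n$,
\[
\frac{\bF(s_nx)}{H(s_n)}\leq\frac{H(t_n)w(y_n/x)}{\bF(s_n)}\leq\frac{2w(y_n/x)}{w(y_n)},\qquad x>0.
\]
If $y=\infty$, this gives $g(x)\leq2x^{-\beta}$, which contradicts \eqref{lower} as $x\to\infty$. If $y=0$, then $\delta<\alpha$ and $g(x)\leq2x^{-\delta}$, which contradicts \eqref{lower} as $x\to0$. Hence $0<y<\infty$. It follows that $\liminf\bF(t_n)/H(s_n)\geq g(2y)>0$, while $H(t_n)\leq w(1/y_n)H(s_n)$.

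This proves that $H=O(\bF)$. In particular no profile is zero, and so all profiles are positive by \eqref{lower}.
\end{proof}

\begin{lemma}
\label{apply}
Let Assumption~\ref{general} hold, let $P(\phi\notin\{0,1\})>0$, and suppose that $R(t)\to c<\infty$. Then the conclusions of Lemma~\ref{mercer} hold with $M=\phi$.
\end{lemma}
\begin{proof}
Take any admissible pair and a profile $g$ generated by $t_n$. Since $\bG\sim c\bF$ and $\bG\leq CH$, the bounds \eqref{fatou} also hold with $\bG/c$ in place of $\bF$. Put $f(x)=g(x)+cE[g(x/\phi)]$, a finite non-increasing function. Apply \eqref{step1} and \eqref{step2} with $V=X_\infty$ and $t=t_nx$, and divide by $H(t_n)$. At each continuity point $x$ of $g$ we obtain
\[
f(r^2x)\leq cg(x)\leq f(x/r^2),\qquad r>1.
\]
So $cg=f$ outside a countable set. This is \eqref{icfe} with $\lambda=1-1/c$.
\end{proof}

\begin{proof}[Proof of part (c)]
Part (a) shows that $c_\alpha<\infty$, that is, $\psi(\alpha)<1$. Since $\Gamma_\phi=(0,\infty)$, Lemma~\ref{apply} provides an admissible pair for which every profile is a positive multiple of $x^{-\alpha}$. Every sequence $t_n\to\infty$ therefore has a subsequence along which $\bF(t_nx)/\bF(t_n)\to x^{-\alpha}$ for all $x>0$. Hence $\bF$ is regularly varying.
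\end{proof}

\subsection{Proof of Theorem~\ref{main}}
For $\alpha<\infty$, Theorem~\ref{branching} gives \eqref{between}, the necessity of $\psi(\alpha)<1$, and case (i). It remains to treat the lattice case and the case $\alpha=\infty$. We write $p_n=P(Z=n)$.

We will use two properties of thinning. First, for $b\in(0,1]$ we have $P(b\circ V>n)=P(V\geq\tau)$, where $\tau>n$ is the time of the $(n+1)$-st success in independent Bernoulli$(b)$ trials. Hence, for $\lambda>0$,
\begin{equation}
\label{preserve}
P(V>n)\sim\lambda P(V'>n)\quad\Longrightarrow\quad P(b\circ V>n)\sim\lambda P(b\circ V'>n).
\end{equation}
Second, $\sup_{N\geq n}P(b\circ N=n)\to0$ as $n\to\infty$, for each $b\in[0,1)$. By bounded convergence,
\begin{equation}
\label{smooth}
P(\phi\circ V=n)=\rho P(V=n)+o\bigl(P(V\geq n)\bigr).
\end{equation}
This also applies with a constant $b<1$ in place of $\phi$ and with $0$ in place of $\rho$.

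\begin{lemma}
\label{ld}
Let Assumption~\ref{inar} hold, let $Z$ be long-tailed and dominatedly varying, and let $\lambda\in[0,1)$. Then $R(t)\to(1-\lambda)^{-1}$ if and only if $P(\phi\circ Z>t)/\bF(t)\to\lambda$.
\end{lemma}
\begin{proof}
Let $Y=\phi_2\circ Z_1$ and $U=\max\{Y,Z_2\}$. Then $P(Y>t)\leq\bF(t)$, and $P(Y=n)=o(\bF(n))$ by \eqref{smooth}. For fixed $m$, distinguish whether $\min\{Y,Z_2\}\leq m$ or not. This gives
\[
P(X_2>n\geq U)\leq P(n-m<U\leq n)+2\bF(n/2)\bF(m)\leq\bigl(o(1)+C\bF(m)\bigr)\bF(n).
\]
As $m$ is arbitrary, $P(X_2>n)=\bF(n)+P(Y>n)+o(\bF(n))$. The claim now follows from Proposition~\ref{two}.
\end{proof}

\begin{proof}[Sufficiency in case (ii)]
Suppose that $P(a\circ Z>t)\sim a^\alpha\bF(t)$. The upper bound in \eqref{lln} shows that $\liminf\bF(bt)/\bF(t)\geq a^\alpha$ for $1<b<1/a$. So $Z$ is dominatedly varying. Taking differences and using \eqref{smooth},
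\[
a^\alpha p_n=P(a\circ Z=n)+o(\bF(n-1))=o(\bF(n-1)),
\]
so $Z$ is long-tailed. Since $a\circ(a^i\circ Z)=_Da^{i+1}\circ Z$, induction and \eqref{preserve} give $P(a^i\circ Z>t)\sim a^{i\alpha}\bF(t)$ for all $i\geq0$. These probabilities are at most $\bF(t)$. By bounded convergence, $P(\phi\circ Z>t)/\bF(t)\to\psi(\alpha)$, and Lemma~\ref{ld} applies when $\psi(\alpha)<1$.
\end{proof}

\begin{proof}[Necessity in case (ii)]
Suppose that $R(t)\to c<\infty$, so that $c=c_\alpha$. By Lemma~\ref{apply}, $\bF\leq H=O(\bF)$ for some admissible pair. Hence $Z$ is dominatedly varying.

We next show that $Z$ is long-tailed. By \eqref{potter}, $H(n-j)\sim H(n)$ for fixed $j$, and $H(n-j)\leq2^\beta H(n)$ for $j\leq n/2$. Let $\eta=\limsup p_n/H(n)$, which is finite, and let $q_n=P(\phi\circ X_\infty=n)$. Taking differences in $\bG\sim c\bF$ and using \eqref{smooth}, we get
\[
P(X_\infty=n)=cp_n+o(H(n)),\qquad q_n=\rho cp_n+o(H(n)).
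\]
By stationarity,
\[
P(X_\infty=n)\leq\sum_{0\leq j\leq n/2}(q_jp_{n-j}+p_jq_{n-j}).
\]
Divide by $H(n)$ and apply Fatou's lemma for upper limits. The result is $c\eta\leq(1+\rho c)\eta$. But $c=1+\psi(\alpha)c>1+\rho c$, because $P(0<\phi<1)>0$. Hence $\eta=0$, and $Z$ is long-tailed.

Lemma~\ref{ld} now gives $P(\phi\circ Z>t)\sim\lambda\bF(t)$ with $\lambda=\psi(\alpha)$. Take any sequence $t_n\to\infty$. Along a subsequence, the limits
\[
u(j)=\lim_{n\to\infty}P(a^j\circ Z>t_n)/\bF(t_n)\in[0,1],\qquad j\in\zz_+,
\]
exist, and $u(0)=1$. By \eqref{preserve} with $b=a^j$ and bounded convergence,
\[
\lambda u(j)=\sum_{i\geq0}P(\phi=a^i)\,u(i+j),\qquad j\in\zz_+.
\]
Since $\lambda>\rho=P(\phi=a^0)$, this equation recursively defines finite non-negative values $u(-1),u(-2),\ldots$ for which it holds on all of $\zz$. The function $g(x)=u(\lfloor\log_{1/a}x\rfloor)$ then satisfies \eqref{icfe} with $M=\phi$. As $\psi$ is strictly decreasing, $\alpha$ is the only root of $\psi(s)=\lambda$. Deny's theorem gives $g(x/a)=a^\alpha g(x)$ a.e., so $u(1)=a^\alpha$. This holds for every subsequential limit, which proves (ii).
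\end{proof}

From now on $\alpha=\infty$. Here we use binomial moments, on which thinning acts by multiplication.
\begin{lemma}
\label{binom}
Let Assumption~\ref{inar} hold and let $Z$ be heavy-tailed with $\alpha=\infty$. Then $X_\infty$ is a.s.\ finite and $\liminf R\leq(1-\rho)^{-1}$.
\end{lemma}
\begin{proof}
Put $z_n=E\binom Zn$ and $x_{n,k}=E\binom{X_k}n$. These are finite, and $x_{n,k}$ is non-decreasing in $k$. We have $E\binom{\phi\circ V}j=\psi(j)E\binom Vj$ for $j\geq1$. So Vandermonde's identity gives
\[
x_{n,k+1}=z_n+\sum_{j=1}^n\psi(j)x_{j,k}z_{n-j},\qquad n\geq1.
\]
Since $z_0=1$ and $\psi(n)<1$, induction on $n$ shows that $x_n:=\lim_kx_{n,k}$ is finite. Thus $X_\infty$ is finite, $x_n=E\binom{X_\infty}n\geq z_n$, and
\begin{equation}
\label{moments}
(1-\psi(n))x_n\leq z_n+\sum_{j=1}^{n-1}x_jx_{n-j}.
\end{equation}
Because $Z$ is heavy-tailed, $\sum_nz_ns^n=E[(1+s)^Z]=\infty$ for all $s>0$. So for fixed $m\in\nn$, the sequence $d_n=(mn^2x_n)^{1/n}$ is unbounded. There are therefore infinitely many $n$ with $d_n=\max_{j\leq n}d_j$. For such $n$ we have $x_j\leq d_n^j/(mj^2)$ for $1\leq j\leq n$, and hence
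\[
\sum_{j=1}^{n-1}x_jx_{n-j}\leq\frac{d_n^n}{m^2}\sum_{j=1}^{n-1}\frac1{j^2(n-j)^2}
=\frac{x_n}m\sum_{j=1}^{n-1}\Bigl(\frac1j+\frac1{n-j}\Bigr)^2\leq\frac{7x_n}m.
\]
Since $m$ is arbitrary and $\psi(n)\to\rho$, \eqref{moments} yields $\liminf x_n/z_n\leq(1-\rho)^{-1}$. Finally,
\[
x_n=\sum_{k\geq n-1}\binom k{n-1}\bG(k)\geq z_n\inf_{k\geq n-1}R(k),
\]
which completes the proof.
\end{proof}

\begin{proof}[The case $\alpha=\infty$]
If $Y$ takes values in $\zz_+$ and is independent of $Z$, then
\begin{equation}
\label{three}
P(Y+Z>n)\geq\bF(n)+P(Z\leq n)P(Y>n)+p_nP(1\leq Y\leq n).
\end{equation}
Take $Y=\phi\circ X_\infty$. Then $P(Y>n)\geq\rho\bG(n)$ and $P(Y\geq1)>0$, and \eqref{three} gives
\[
\bigl(1-\rho P(Z\leq n)\bigr)R(n)\geq1+P(1\leq Y\leq n)\,p_n/\bF(n).
\]
With Lemma~\ref{binom}, this shows that $\liminf R=(1-\rho)^{-1}=c_\infty$, which proves \eqref{between}. It also shows that if $R$ converges, then $Z$ is long-tailed. In that case (iii) follows from Proposition~\ref{two} with $\lambda=\rho$.

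Conversely, suppose that (iii) holds. Apply \eqref{three} with $Y=\phi_2\circ Z_1$ and with $Z_2$ in place of $Z$. Since $P(Y>n)\geq\rho\bF(n)$, we again find that $p_n=o(\bF(n))$. Proposition~\ref{two} then gives $R(t)\to(1-\rho)^{-1}$. This completes the proof of Theorem~\ref{main}.
\end{proof}

\subsection{Proof of Theorem~\ref{light}}
Let $f(z)=E[z^Z]$ and $z_*=\sup\{z\geq1:f(z)<\infty\}>1$. Since $E[X_n]\leq E[Z]/(1-\bar\phi)$, the variable $X_\infty$ is finite. Put $Y=\phi\circ X_\infty$. For $z\geq1$ we have $E[z^{\phi\circ V}]\leq E[(1+\bar\phi(z-1))^V]$. Iterating \eqref{version} gives
\[
E[z^Y]\leq\prod_{k=1}^\infty f\bigl(1+\bar\phi^k(z-1)\bigr).
\]
The product is finite if $1+\bar\phi(z-1)<z_*$. So if $z_*<\infty$, then $E[z_1^Y]<\infty$ for some $z_1>z_*$.

Suppose that $\bF(n)/\bF(n+1)\to z\in(1,\infty)$. Then $z=z_*$, and $\bF(n-j)/\bF(n)\leq Cz_1^j$ for all $n,j\geq0$. By dominated convergence,
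\[
R(n)=E[\bF(n-Y)]/\bF(n)\to E[z^Y].
\]

Conversely, suppose that $R(t)\to c<\infty$. Since $R(n)\geq P(Y\geq1)\bF(n-1)/\bF(n)$, the ratio $\bF(n-1)/\bF(n)$ is bounded, and so $z_*<\infty$. Let $Z'=e^Z$ and $M=e^Y$, taken independent. The moment index of $Z'$ is $\log z_*$, and $E[M^\gamma]<\infty$ for $\gamma=\log z_1>\log z_*$. Also $e\in\Gamma_M$, because $P(Y=1)>0$.

By stationarity, $P(MZ'>t)\sim cP(Z'>t)$. Hence \eqref{fatou}, applied to $Z'$, shows that every profile of $Z'$ satisfies \eqref{icfe} with $\lambda=c$. Fix the admissible pair given by Lemma~\ref{mercer}. Let $k_n\to\infty$ be integers, and pass to a subsequence along which $t_n=e^{k_n+1/2}$ generates a profile $g$. The functions $x\mapsto P(Z'>t_nx)$ are constant on each interval $(e^{j-1/2},e^{j+1/2})$. So $1$ and $e$ are continuity points of $g$, and \eqref{homog} gives
\[
\bF(k_n)/\bF(k_n+1)\to g(1)/g(e)=z_*.
\]
Since the sequence $k_n$ was arbitrary, $\bF(n)/\bF(n+1)\to z_*$. \qed

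\section*{Appendix: Proofs of the auxiliary propositions}
\subsection*{Proof of Proposition~\ref{two}}
For $n,k\in\zz_+$ and a function $f\geq0$ on $\zz_+$, define
\[
\ell(n,k)=P\bigl(\phi\circ k+Z\leq n<\phi\circ(k+1)+Z\bigr),\qquad Lf(n)=\sum_{k\geq0}\ell(n,k)f(k).
\]
If $V$ is finite, independent of the coefficients, and has tail $f$, then telescoping gives $P(\phi\circ V+Z>n)=\bF(n)+Lf(n)$. In particular, $P(X_2>n)=\bF(n)+L\bF(n)$. If $X_\infty$ is finite, then also $\bG=\bF+L\bG$.

Since $Z$ is long-tailed, $\ell(n,k)\leq P(n-k\leq Z\leq n)=o(\bF(n))$ for each fixed $k$. Suppose that $R$ is bounded, and let $c_-$ and $c_+$ be its lower and upper limits. Then, for every $\veps>0$,
\begin{equation}
\label{sandwich}
(c_--\veps)L\bF(n)-o(\bF(n))\leq\bG(n)-\bF(n)\leq(c_++\veps)L\bF(n)+o(\bF(n)).
\end{equation}
If $R\to c=(1-\lambda)^{-1}$, then \eqref{sandwich} gives $L\bF/\bF\to(c-1)/c=\lambda$, as required.

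Conversely, let $L\bF/\bF\to\lambda$. Choose $\lambda'<1$ and $n_0$ such that $L\bF(n)\leq\lambda'\bF(n)$ for $n\geq n_0$. Put $C_0=\max\{1/\bF(n_0),1/(1-\lambda')\}$. Induction on $k$ shows that $P(X_k>n)\leq C_0\bF(n)$ for all $k,n\in\zz_+$. So $R$ is bounded, and \eqref{sandwich} gives $c_+\leq1+\lambda c_+$ and $c_-\geq1+\lambda c_-$. Thus $c_-=c_+=(1-\lambda)^{-1}$. \qed

\subsection*{Proof of Proposition~\ref{approx}}
We first show that $\bG=O(H)$. Let $V$ take values in $\zz_+$, be independent of the coefficients, and satisfy $P(V\geq n)=\min\{1,H(n)\}$ for $n\in\nn$. Then $P(V>t)\leq H(t)$ for $t>0$, and $P(V>t)\sim H(t)$. By \eqref{potter}, $P(\phi V>t)\leq\theta H(t)$.

Choose $b>1$ and $\theta'$ with $b^{2\beta}\theta<\theta'<1$. By \eqref{step0} and \eqref{potter}, there are $t_0$ and $C_0$ such that, for $t\geq t_0$,
\[
P(\Theta(V)>t/b)\leq\theta'P(V>t),\qquad\bF\bigl((1-1/b)t\bigr)\leq C_0P(V>t).
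\]
Put $C_1=\max\{C_0/(1-\theta'),1/P(V>t_0)\}$. We claim that $P(X_n>t)\leq C_1P(V>t)$ for all $n$ and all $t\geq0$. This is clear for $n=0$, and also for $t<t_0$. Assume it for some $n$. For $u\geq0$, the function $x\mapsto P(\Theta(x)>u)$ is non-decreasing and vanishes at zero. Hence $P(\Theta_{n+1}(X_n)>u)\leq C_1P(\Theta(V)>u)$. For $t\geq t_0$ it follows that
\[
P(X_{n+1}>t)\leq(C_1\theta'+C_0)P(V>t)\leq C_1P(V>t).
\]
This proves the claim. Thus $\bG\leq C_1H$, and $X_\infty$ is finite.

Now fix $r>1$ and $N\in\nn$, and let $r_0=r^{1/N}$. Lemma~\ref{step} with $V=X_\infty$ gives, for all $t>0$,
\begin{align*}
\bG(t)&\leq\bF(t/r_0)+E\bigl[\bG\bigl(t/(r_0\phi)\bigr)\bigr]+\Delta(t),\\
\bG(t)&\geq\bF(r_0t)+E\bigl[\bG(r_0t/\phi)\bigr]-\Delta(t),
\end{align*}
with a function $\Delta$ such that $0\leq\Delta\leq CH$ and $\Delta(t)=o(H(t))$. By \eqref{potter} and dominated convergence, $E[\Delta(xt/\Pi_k)]=o(H(t))$ for fixed $x>0$ and $k$. Iterate each inequality $N$ times, and use \eqref{potter} together with $E[w(\Pi_k)]\leq\theta^k$. We obtain
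\begin{align*}
\bG(t)&\leq\sum_{k<N}E\bigl[\bF\bigl(t/(r\Pi_k)\bigr)\bigr]+E\bigl[\bG\bigl(t/(r\Pi_N)\bigr)\bigr]+o(H(t))\\
&\leq K(t/r)+\bigl(C_1r^\beta\theta^N+o(1)\bigr)H(t),\\
\bG(t)&\geq\sum_{k<N}E\bigl[\bF(rt/\Pi_k)\bigr]-o(H(t))
\geq K(rt)-\Bigl(\frac{\theta^N}{1-\theta}+o(1)\Bigr)H(t).
\end{align*}
Since $N$ is arbitrary, the proposition follows. \qed

\begin{thebibliography}{99}
\bibitem{bkp} B.~Basrak, R.~Kulik, and Z.~Palmowski, Heavy-tailed branching process with immigration, \emph{Stoch. Models} \textbf{29} (2013), 413--434.
\bibitem{bgt} N.~H.~Bingham, C.~M.~Goldie, and J.~L.~Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.
\bibitem{deny} J.~Deny, Sur l'\'equation de convolution $\mu=\mu*\sigma$, \emph{S\'eminaire Brelot--Choquet--Deny, Th\'eorie du potentiel} \textbf{4} (1959--1960), exp.~5.
\bibitem{ds} D.~Drasin and D.~F.~Shea, Convolution inequalities, regular variation and exceptional sets, \emph{J. Analyse Math.} \textbf{29} (1976), 232--293.
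\bibitem{fk} S.~Foss and D.~Korshunov, Lower limits and equivalences for convolution tails, \emph{Ann. Probab.} \textbf{35} (2007), 366--383.
\bibitem{fkz} S.~Foss, D.~Korshunov, and S.~Zachary, \emph{An Introduction to Heavy-Tailed and Subexponential Distributions}, 2nd ed., Springer, 2013.
\bibitem{fm} S.~Foss and M.~Miyazawa, Tails in a fixed-point problem for a branching process with state-independent immigration, \emph{Markov Process. Related Fields} \textbf{26} (2020), 613--635.
\bibitem{grey} D.~R.~Grey, Regular variation in the tail behaviour of solutions of random difference equations, \emph{Ann. Appl. Probab.} \textbf{4} (1994), 169--183.
\bibitem{grin} A.~K.~Grincevi\v{c}ius, One limit distribution for a random walk on the line, \emph{Lithuanian Math. J.} \textbf{15} (1975), 580--589.
\bibitem{hs} A.~Hall and M.~G.~Scotto, Extremes of periodic integer-valued sequences with exponential type tails, \emph{REVSTAT} \textbf{4} (2006), 249--273.
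\bibitem{jmrs} M.~Jacobsen, T.~Mikosch, J.~Rosi\'nski, and G.~Samorodnitsky, Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws, \emph{Ann. Appl. Probab.} \textbf{19} (2009), 210--242.
\bibitem{jordan} G.~S.~Jordan, Regularly varying functions and convolutions with real kernels, \emph{Trans. Amer. Math. Soc.} \textbf{194} (1974), 177--194.
\bibitem{kevei} P.~Kevei, Branching processes with immigration in a random environment -- the Grincevi\v{c}ius--Grey setup, arXiv:2401.03842 (2024).
\bibitem{rl} B.~Ramachandran and K.-S.~Lau, \emph{Functional Equations in Probability Theory}, Academic Press, 1991.
\bibitem{rz} A.~Roitershtein and Z.~Zhong, On random coefficient INAR(1) processes, arXiv:1204.3316 (2012).
\bibitem{rudin} W.~Rudin, Limits of ratios of tails of measures, \emph{Ann. Probab.} \textbf{1} (1973), 982--994.
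\bibitem{ty} Q.~Tang and Z.~Yuan, Random difference equations with subexponential innovations, \emph{Sci. China Math.} \textbf{59} (2016), 2411--2426.
\bibitem{zbd} H.~Zheng, I.~V.~Basawa, and S.~Datta, First-order random coefficient integer-valued autoregressive processes, \emph{J. Statist. Plann. Inference} \textbf{137} (2007), 212--229.
\end{thebibliography}
\end{document}
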